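# LOCAL SEARCH FOR A CLASS OF NONCONVEX PROGRAMS IN A SUPERREFLEXIVE BANACH SPACE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

The purpose of this paper is to determine how many local steps are needed to solve a nonconvex program whose local minima remain nearly optimal under linear perturbations. The problem is

$$\text{(P)}\qquad \text{minimize } f(x)\quad\text{subject to } x\in A,$$

where $A$ is a non-empty closed subset of a real Banach space $X$ with diameter at most $D$, and $f$ is a lower semicontinuous real function on $A$ with finite infimum $f_*$. Constraints $g(x)\in B$ are regarded as part of $A$.

Tagawa [21] introduced the local closed convex cone $P(A,x)$ and called $A$ pseudoconvex at $x$ when $A-x\subset P(A,x)$. He used this property to pass from a local multiplier rule to a global saddle point. It holds at all points exactly when every local minimizer of a linear functional on $A$ is global (Lemma 2.1). The property contains no constant and suggests no rate of convergence. We show that in a superreflexive space it forces one, independent of the dimension.

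A weaker hypothesis suffices. We say that (P) has *margin* $\sigma\in(0,\infty]$ if

$$f(z)-f_*\le D\|x^*\| \tag{1.1}$$

whenever $x^*\in X^*$, $\|x^*\|<\sigma$, and $z$ is a strict local minimizer of $f+x^*$ on $A$. Global minimizers of $f+x^*$ always satisfy (1.1). Hence a linear program on a pseudoconvex set has infinite margin.

Section 2 contains the preliminaries. In Section 3 we suppose that $X$ can be renormed with modulus of convexity of power type $q$, and that (P) has margin $\sigma$. Theorem 3.2 reduces the error from $\Delta$ to $\varepsilon\le\Delta/2$ by solving

$$O\!\left(\Big(\frac Dr\Big)^q\Big(\frac{\Delta}{\sigma D}+\log\frac{\Delta}{\varepsilon}\Big)\right)$$

subproblems on balls of radius $r\le D$. No smoothness or constraint qualification is required. Theorem 3.3 shows that, for $r\le D/16$, this order is optimal in high-dimensional Euclidean space, even among randomized methods.

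Section 4 gives two applications.

- For programs with infinite margin in Hilbert space whose $p$-th derivative is Lipschitz, $p\ge2$, the optimal number of evaluations has order $\varepsilon^{-2/(p-1)}$. For $p=1$ there is no bound independent of the dimension.
- Any two vertices of a Euclidean polytope of diameter $D$ are joined by an edge path whose squared edge lengths sum to at most $3D^2$.

Section 5 shows that the hypotheses on the space are necessary. Closed bounded pseudoconvex sets are all connected exactly when $X$ has the Radon–Nikodým property. They can be crossed in a uniformly bounded number of local steps exactly when $X$ is superreflexive. A corresponding inequality for finite graphs characterizes the power type $q$.

Earlier global rates assume an inequality at every point, such as gradient domination [18], quasar-convexity [7], a quantitative strict saddle property [5], or ball-convexity [6]. Condition (1.1) asks nothing at points which are not strict local minimizers of a perturbed problem. The qualitative absence of false minima is studied in [10], and convex minimization through subproblems on balls in [3]. For nonsmooth functions, pointwise information is known to be insufficient [12].

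We count subproblems and evaluations. The arithmetic cost of a subproblem depends on $A$ and is not estimated.

## 2. Notations and preliminaries.

The closed ball with center $x$ and radius $r$ is written $N(x,r)$. An *$r$-chain* is a sequence in $A$ whose consecutive points are at distance at most $r$. An *$\varepsilon$-solution* is a point $x\in A$ with $f(x)\le f_*+\varepsilon$.

**DEFINITION 2.1.** (Tagawa [21]). For $x\in A$, let $P(A,x)$ be the intersection, over $r>0$, of the closed convex cones generated by $(A\cap N(x,r))-x$. We call $A$ *pseudoconvex* if $A-x\subset P(A,x)$ for all $x\in A$.

**LEMMA 2.1.** *The set $A$ is pseudoconvex if and only if every local minimizer on $A$ of every $x^*\in X^*$ is global.*

PROOF. By the separation theorem, $A-x$ lies in the closed convex cone generated by $(A\cap N(x,r))-x$ exactly when each functional which is non-negative on the latter set is non-negative on $A-x$. Apply this to all $x$ and $r$.

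Convex sets are pseudoconvex, and so are Euclidean spheres of positive dimension. So is the control set $\{u\in L^2[0,1]\mid u(t)\in U\text{ a.e.}\}$ for any compact $U\subset R$, since a control which is not optimal can be improved on a set of arbitrarily small measure.

**DEFINITION 2.2.** Let $2\le q<\infty$. The space $X$ is *$q$-convex* if it has an equivalent norm whose modulus of convexity is at least $ct^q$ for some $c>0$.

The space $L^p$, $1<p<\infty$, is $\max(p,2)$-convex. A space is superreflexive if and only if it is $q$-convex for some $q$ (Pisier [17]).

**LEMMA 2.2.** (Xu [22]). *If $X$ is $q$-convex, there are a continuous convex function $\psi$ and a constant $K\ge1$ such that, for all $x,z\in X$ and $j\in\partial\psi(x)$,*

$$0\le\psi(x)\le K\|x\|^q,\qquad \|j\|\le K\|x\|^{q-1}, \tag{2.1}$$

$$\psi(z)\ge\psi(x)+j(z-x)+\|z-x\|^q. \tag{2.2}$$

Here $\psi$ is a multiple of the $q$-th power of the equivalent norm. In a Hilbert space we take $\psi(x)=\|x\|^2$ and $K=2$.

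**LEMMA 2.3.** (Stegall [20]). *Let $X$ have the Radon–Nikodým property, as every reflexive space does. Let $h$ be lower semicontinuous and bounded below on a non-empty closed bounded set $C$. Then $h+y^*$ has exactly one minimizer on $C$ for all $y^*$ in a dense $G_\delta$ subset of $X^*$.*

The next lemma relates pseudoconvexity to the two-piece property of Banchoff [1].

**LEMMA 2.4.** *Let $X$ have the Radon–Nikodým property, and let $A$ be closed, bounded and pseudoconvex. Then every set $\{x\in A\mid x^*(x)<c\}$ is connected.*

PROOF. Suppose that it is the union of disjoint, non-empty, relatively open sets $U_1,U_2$. Choose $c'<c$ so that both meet $\{x^*<c'\}$. The sets $C_i=U_i\cap\{x^*\le c'\}$ are closed.

By Lemma 2.3 there is $y^*$, arbitrarily near $x^*$, with a unique minimizer on each of $C_1$, $C_2$ and $A$. If $y^*$ is near enough, its minimizer $z_i$ on $C_i$ satisfies $x^*(z_i)<c'$. So $z_i$ is a local minimizer of $y^*$ on $A$. By Lemma 2.1 both $z_1$ and $z_2$ are global, contrary to uniqueness.

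## 3. Local search in a Banach space.

Let $X$ be $q$-convex. Given $x_0\in A$, $\tau>0$ and $0<r\le D$, put

$$\mu=\frac{\tau}{2KD^{q-1}},\qquad F(x)=f(x)-\mu\psi(x-x_0).$$

Note that the convex term is subtracted.

**DEFINITION 3.1.** A *local step* at $x\in A$ finds $z\in A\cap N(x,r)$ which minimizes $F$ on this set up to an error $\mu r^q/4$. If $F(z)\le F(x)-\mu r^q/4$, we move to $z$, and otherwise we stop at $x$. A *run* consists of local steps from $x_0$ until the stop.

Strong convexity is used in a related way by Journée et al. [11] to bound the steps of convex maximization. Perturbation of the costs is used in discrete local search by Orlin, Punnen and Schulz [16].

The first theorem needs no margin.

**THEOREM 3.1.** *Let $X$ be $q$-convex and $f(x_0)-f_*\le\Delta$. The run stops after at most*

$$K\Big(\frac Dr\Big)^q\Big(\frac{8\Delta}{\tau D}+5\Big)$$

*local steps. If $x$ is its last point, there are $x^*$ with $\|x^*\|<\tau$ and a strict local minimizer $z$ of $f+x^*$ on $A$ such that*

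$$\|z-x\|<r,\qquad f(x)\le f(z)+\tau r.$$

PROOF. By (2.1), $F(x_0)-\inf_AF\le\Delta+\mu KD^q$. Each move lowers $F$ by at least $\mu r^q/4$. This gives the stated bound, including the last step.

At the stop, $F(w)>F(x)-\mu r^q/2$ for all $w\in A\cap N(x,r)$. Take $j\in\partial\psi(x-x_0)$ and put $h=f-\mu j$. Then $\|\mu j\|\le\tau/2$, and (2.2) yields

$$h(w)-h(x)>\mu\big(\|w-x\|^q-r^q/2\big)\qquad\text{for } w\in A\cap N(x,r). \tag{3.1}$$

By Lemma 2.3, choose $y^*$ with $\|y^*\|<\mu r^{q-1}/2$ such that $h+y^*$ has a unique minimizer $z$ on $A\cap N(x,r)$. Then

$$h(z)-h(x)\le y^*(x-z)<\mu r^q/2,$$

so (3.1) gives $\|z-x\|<r$. Hence $z$ is a strict local minimizer on $A$ of $f+x^*$, where $x^*=y^*-\mu j$ has norm less than $\tau$. Finally, again by (3.1),

$$f(x)-f(z)=h(x)-h(z)+\mu j(x-z)\le\frac{\mu r^q}{2}+\frac{\tau r}{2}\le\tau r.$$

Theorem 3.1 is proved.

From now on let $0<\varepsilon\le\Delta/2$, and put

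$$\Lambda=\frac{\Delta}{\sigma D}+\log_2\frac{\Delta}{\varepsilon}.$$

**THEOREM 3.2.** *Let $X$ be $q$-convex, let (P) have margin $\sigma$, and let $f(x_0)-f_*\le\Delta$. For every $0<r\le D$, successive runs find an $\varepsilon$-solution in at most $74K(D/r)^q\Lambda$ local steps.*

*In particular, $74K(D/r)^q\log_2(\Delta/\varepsilon)$ steps suffice for a continuous linear functional on a closed bounded pseudoconvex set.*

PROOF. Put $\Delta_k=2^{-k}\Delta$ and $\tau_k=\min\{\sigma,\Delta_k/(4D)\}$. Run number $k=0,1,\dots$ uses $\tau_k$ and starts where the preceding run stopped.

Suppose that it starts with error at most $\Delta_k$. By Theorem 3.1 and (1.1), it ends with error at most $\tau_kD+\tau_kr\le\Delta_{k+1}$. It takes at most

$$37K\Big(\frac Dr\Big)^q\Big(1+\frac{\Delta_k}{\sigma D}\Big)$$

steps. At most $2\log_2(\Delta/\varepsilon)$ runs are needed, and $\sum\Delta_k\le2\Delta$. This proves Theorem 3.2.

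For lower bounds we use the standard random rotation argument (see [2], [15]). Write the points of $R^d$ as $y=(y_1,\dots,y_m,y')$, where the blocks $y_i$ have dimension at most 3. For fixed $\rho>0$, call $y$ *$k$-short* if $\|y_i\|<\rho$ for $k\le i\le m$.

**LEMMA 3.1.** *Let a problem in $R^d$, a type of query, and $k_0\le m$ be given. Assume for each $k\le k_0$ that*

(a) *no $k$-short point is an $\varepsilon$-solution;*

(b) *queries at $k$-short points have the same answers as for a problem $(\mathrm P_k)$ which is invariant under rotations fixing the first $k$ blocks.*

*Let $d$ be large enough in terms of $m$ and $D/\rho$. Then every randomized method which makes fewer than $k_0$ queries, and whose queries and output lie in $N(0,D)$, fails with probability at least $1/2$ on some rotated copy of the problem.*

PROOF. Choose the rotation uniformly, and regard the output as a last query. Consider the simulation in which query $k$ is answered from the rotated $(\mathrm P_k)$.

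Query $k$ then depends only on the random choices of the method and on the positions of the first $k-1$ blocks. Given these, each later basis vector is uniform on the unit sphere of a subspace of dimension at least $d-3m$. By Chebyshev's inequality, the probability that some query $k$ is not $k$-short is at most

$$\frac{3m^2D^2}{\rho^2(d-3m)}\le\frac12.$$

Outside this event the simulation agrees with the true execution by (b), and it fails by (a). Averaging over rotations gives the assertion.

**THEOREM 3.3.** *Let $r\le D/16$ and $q\ge2$. Consider compact problems with continuous objective, diameter at most $D$, margin $\sigma$, $0\in A$ and $f(0)-f_*=\Delta$.*

(i) *In $\ell^q$ there is such a problem for which every $r$-chain from $0$ to an $\varepsilon$-solution has at least $\frac18(D/4r)^q\Lambda$ steps.*

(ii) *Let $d$ be large. Suppose that a randomized method learns $A$ and $f$ completely on fewer than $(D/r)^2\Lambda/128$ balls of radius $r$, chosen adaptively anywhere in Euclidean $R^d$. Then on some such problem it fails to output an $\varepsilon$-solution with probability at least $1/2$.*

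*If $\varepsilon\ge\sigma D$, these problems can be chosen so that every local minimizer of $f+x^*$, $\|x^*\|<\sigma$, is global.*

PROOF. Put

$$a=2r,\qquad n=\lfloor(D/4r)^q\rfloor-2,\qquad M=\lceil n\Lambda/4\rceil-1.$$

Since $(D/4r)^q\ge16$ and $\Lambda\ge1$, we have $M\ge\frac18(D/4r)^q\Lambda$. Define

$$\Gamma_0=\Delta,\qquad \Gamma_{t+1}=\Gamma_t-\frac{\min\{\sigma D,\Gamma_t\}}{n}\quad(t<M),\qquad\Gamma_{M+1}=0.$$

Then $\Gamma_M\ge\Delta-M\sigma D/n$ and $\Gamma_M\ge2^{-2M/n}\Delta$. As $M<n\Lambda/4$, one of these inequalities gives $\Gamma_M>\varepsilon$.

The origin is the only *state* of stage 0. A state of stage $t$, $1\le t\le M$, is a vector $a\sum_{i\in S}\pm e_i$ with $t\in S\subset\{1,\dots,t\}$ and $|S|=\min\{t,n+1\}$.

A *move* from a state of stage $t<M$ adds $\pm ae_{t+1}$. If $|S|=n+1$, it also deletes one of the $n$ entries with index less than $t$. The mean of all move vectors from such a state has norm at most

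$$an^{1/q}/n\le D/(2n). \tag{3.2}$$

From a state of stage $M$ there is one move, which adds $ae_{M+1}$. It ends in the convex set

$$C=\{x\in R^{M+1}\mid x_{M+1}=a,\ \|x\|\le D/2\}.$$

Let $A\subset N(0,D/2)$ be the union of $C$ and the segments traced by all moves. Put $f=0$ on $C$. On a segment leaving stage $t$, parametrized by $s\in[0,1]$, put

$$f=\Gamma_t-(\Gamma_t-\Gamma_{t+1})\frac{s+s^2}{2}.$$

This value is determined by the index and size of the last non-zero coordinate. So $f$ is well defined and continuous.

We verify the margin. Let $\|x^*\|<\sigma$. The function $f+x^*$ is strictly concave on each segment, so its local minimizers are states or points of $C$. Suppose that a state of stage $t<M$ is one of them. Averaging the initial slopes of its moves and using (3.2), we get $D\|x^*\|\ge\min\{\sigma D,\Gamma_t\}$, and hence $D\|x^*\|\ge\Gamma_t$. For $t=M$ the same conclusion follows from $a\le D/2$. Thus (1.1) holds.

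If $\varepsilon\ge\sigma D$, no state can be a local minimizer. All local minimizers, including the global ones, then lie in $C$. Since $f+x^*$ is affine on $C$, they are all global.

For $1\le k\le M$, let $A_k$ be the union of the segments leaving stages less than $k$. It lies in the span of $e_1,\dots,e_k$, and $f>\varepsilon$ on it. Every other point of $A$ has a coordinate of size $2r$ with index at least $k$. Therefore

$$|y_i|<r\ \text{ for } k\le i\le M+1\quad\Longrightarrow\quad A\cap N(y,r)\subset A_k .$$

By induction, the $k$-th step of an $r$-chain from $0$ ends in $A_k$. This gives (i).

For (ii), take $q=2$ and apply Lemma 3.1 with one-dimensional blocks, $\rho=r$ and $k_0=M$. Balls centered outside $N(0,D)$ miss $A$ and may be disregarded. Theorem 3.3 is proved.

Letting $\sigma\to0$ in the last assertion shows that the absence of false local minima for $f$ alone gives no bound.

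## 4. Applications to smooth and linear programming.

An *evaluation* returns $f$ and its derivatives up to order $p$ at a point of $A$. In the next theorem $A$ is known to the method, and the positive constants $c_p,C_p$ depend only on $p$.

**THEOREM 4.1.** *Consider problems with infinite margin in a Hilbert space, where $f$ has an $L$-Lipschitz $p$-th derivative on a convex neighborhood of $A$. Put $Q=LD^{p+1}/\varepsilon$.*

(i) *If $p\ge2$ and $f(x_0)-f_*\le\Delta$, an $\varepsilon$-solution can be found with at most $C_p\big(Q^{2/(p-1)}+\log_2(\Delta/\varepsilon)\big)$ evaluations.*

(ii) *If $p\ge2$, $Q\ge C_p$ and the dimension is large, every randomized method with fewer than $c_pQ^{2/(p-1)}$ evaluations fails on some such problem with probability at least $1/2$. Here $A$ can be taken to be a ball.*

(iii) *If $p=1$ and $Q\ge C_1$, the same failure occurs for any prescribed number of evaluations.*

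PROOF. (i) Use the runs of Theorem 3.2, for which now $\mu_k=\Delta_k/(16D^2)$. In run $k$ take the radius

$$r_k=\min\Big\{D,\Big(\frac{\mu_k}{16L}\Big)^{1/(p-1)}\Big\}.$$

On $A\cap N(x,r_k)$ the Taylor polynomial at $x$ differs from $f$ by at most $Lr_k^{p+1}\le\mu_kr_k^2/16$. Substitute it for $f$ in $F$ and minimize with error $\mu_kr_k^2/8$. This performs a local step with two evaluations.

Run $k$ has at most $74(D/r_k)^2$ steps. Summing over the indices with $\Delta_k>\varepsilon$ gives (i).

(ii), (iii). We use a chain of saddles, in the spirit of [2] and [4]. Fix smooth functions $\Phi,\Psi:R^3\to[0,\infty)$, constant outside a bounded set, such that

- $\Phi(u)=\|u\|^2$ and $\Psi$ is convex on $\|u\|\le2$;
- $\Psi=0$ on $\|u\|\le1$;
- $\Phi,\Psi\ge1$ on $\|u\|\ge2$.

For $y\in R^d$ with blocks $y_1,\dots,y_n\in R^3$, put

$$G(y)=\Phi(y_1)+\sum_{i=2}^n\Psi(y_{i-1})\Phi(y_i).$$

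For an absolute constant $c\ge1$, each summand is at most $c$ and $\|\nabla G\|\le c\sqrt n$. Each block occurs in at most two summands. By the Cauchy–Schwarz inequality, the derivative of each order $\ge2$ is therefore bounded independently of $n$.

Take a smooth convex function $\chi$ with $\chi=0$ on $[1,\infty)$ and $\chi(1/2)=1$. Put

$$f=n\chi(G/n),\qquad b=(c+2)\sqrt n,\qquad A=N(0,b).$$

Then $f_*=0$. In the chain rule for a derivative of $f$, a term containing $\chi^{(l)}$ with $l\ge2$ is $O(n^{1-l}n^{l/2})=O(1)$. Hence the derivative of order $p+1$ is bounded in terms of $p$ alone.

We show that the margin is infinite. Let $z$ be a local minimizer of $f+x^*$ on $A$ with $f(z)>0$. Then $G(z)<n$, and convexity of $\chi$ gives

$$\beta:=-\chi'(G(z)/n)\ge f(z)/n>0.$$

Since $G(z)<n$, there is a first index $i$ with $\|z_i\|<2$. On block $i$ the Hessian of $G$ is at least $2I$. Choose a unit vector $v$ in this block orthogonal to both $z$ and $\nabla G(z)$. Then $f''(z)[v,v]\le-2\beta$.

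The first and second order necessary conditions on a ball supply $\lambda\ge0$, equal to zero unless $\|z\|=b$, such that

$$x^*=\beta\nabla G(z)-\lambda z,\qquad f''(z)[v,v]+\lambda\ge0.$$

Thus $\lambda\ge2\beta$, $\|z\|=b$ and $\|x^*\|\ge\beta b$. Consequently $f(z)\le n\beta\le b\|x^*\|$, which implies (1.1).

Let $y$ be $k$-short with $\rho=1$. Near $y$ only the first $k$ summands of $G$ can be non-zero. If $k\le n/(2c)$, it follows that $f(y)\ge n$.

Now pass to the function $(2\varepsilon/n)f(2bx/D)$ on $N(0,D/2)$. Its margin is still infinite, and its $p$-th derivative has Lipschitz constant at most

$$C'_p\,\varepsilon\, n^{(p-1)/2}D^{-p-1}.$$

Lemma 3.1 applies with $\rho=D/(2b)$ and $k_0=\lfloor n/(2c)\rfloor$. For $p\ge2$ we may take $n$ of order $Q^{2/(p-1)}$, and for $p=1$ we may take any $n$. Theorem 4.1 is proved.

We turn to linear objectives and to the distance between two given points.

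**DEFINITION 4.1.** A finite graph whose vertices are distinct points of $X$ is *exact* if, for every $x^*$, a vertex at which $x^*$ is smaller than at all its neighbors minimizes $x^*$ over all vertices.

The edge graph of a convex polytope is exact.

**LEMMA 4.1.** *Let $X$ be $q$-convex, and let $A$ be closed with diameter at most $D$. There are $y\in A$ and $W:A\to[0,4K^2D^q]$ with the following property. For each $x\in A\setminus\{y\}$, some $x^*$ satisfies $x^*(y-x)<0$ and*

$$W(z)\le W(x)+x^*(z-x)-\|z-x\|^q\qquad\text{for all } z\in A. \tag{4.1}$$

PROOF. Fix $a\in A$. By Lemma 2.3, choose $y^*$ with $\|y^*\|\le KD^{q-1}$ so that $\psi(\cdot-a)+y^*$ attains its maximum on $A$ at some $y$. Take $j\in\partial\psi(y-a)$ and put $u^*=j+y^*$. By (2.1) and (2.2),

$$\|x-y\|^q\le u^*(y-x)\le2KD^q\qquad\text{for } x\in A.$$

So $W(x)=2Ku^*(y-x)-\psi(x-y)$ has the stated range. For $j_x\in\partial\psi(x-y)$, the functional $x^*=-2Ku^*-j_x$ satisfies (4.1) by (2.2). Moreover $x^*(y-x)\le-K\|x-y\|^q<0$.

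**THEOREM 4.2.** *Let $X$ be $q$-convex.*

(i) *Any two points of a closed pseudoconvex set of diameter at most $D$ are joined by an $r$-chain with at most $16K^2(D/r)^q+2$ steps.*

(ii) *Any two vertices of an exact graph, whose vertex set has diameter at most $D$, are joined by a path whose edges satisfy $\sum\|e\|^q\le8K^2D^q$.*

(iii) *In a Hilbert space the path in (ii) can be chosen with $\sum\|e\|^2\le3D^2$.*

PROOF. For (i) and (ii), we join each point $x$ to the point $y$ of Lemma 4.1.

(i) Let $\|x-y\|>r$. The set $\{z\in A\mid x^*(z-x)<r^q/2\}$ contains $x$ and $y$, and it is connected by Lemma 2.4. So it contains a point $z$ with $\|z-x\|=r$, and $W(z)\le W(x)-r^q/2$. After at most $8K^2(D/r)^q$ such steps we are within $r$ of $y$.

(ii) A vertex $x\ne y$ does not minimize $x^*$. Hence some neighbor $z$ has $x^*(z-x)\le0$, and $W(z)\le W(x)-\|z-x\|^q$. Repetition leads to $y$ at a total cost of at most $4K^2D^q$.

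(iii) Let $N(0,b)$ be the smallest ball containing the vertices, after a translation. The origin is a convex combination of vertices of norm $b$. Averaging their squared mutual distances gives $2b^2\le D^2$.

Given vertices $x,x'$, choose a vertex $y$ of norm $b$ with $\langle x+x',y\rangle\ge0$. Let $\lambda>1$. Every vertex $z\ne y$ satisfies

$$\langle z+\lambda y,y-z\rangle=b^2-\|z\|^2+(\lambda-1)\langle y,y-z\rangle>0.$$

By exactness, some edge $e$ leaving $z$ has $\langle z+\lambda y,e\rangle\ge0$. It increases $\|z+\lambda y\|^2$ by at least $\|e\|^2$. Thus $x$ is joined to $y$ at a cost of at most

$$(1+\lambda)^2b^2-\|x+\lambda y\|^2\le(1+2\lambda)b^2-2\lambda\langle x,y\rangle.$$

Add the same bound for $x'$ and let $\lambda\to1$. As there are finitely many simple paths, one of them costs at most $6b^2\le3D^2$. Theorem 4.2 is proved.

REMARK. If all edges of a Euclidean polytope have length at least $l$, its combinatorial diameter is therefore at most $3(D/l)^2$. The bound involves neither the dimension nor the number of facets. For a cube the combinatorial diameter is exactly $(D/l)^2$. For 0–1 polytopes we recover Naddef's bound [14] by the number of coordinates, up to the factor 3.

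## 5. On the hypotheses concerning the space.

A *bush* is a rooted tree, each node having finitely many children, whose nodes are mapped into $X$ so that every node other than a leaf lies in the convex hull of its children. Give each edge length one and extend the map affinely. For a point $t$ of the tree, write $x(t)$ for its image and $|t|$ for its depth. An edge from depth $k$ to depth $k+1$ has *level* $k$.

Let $E$ be a closed subspace containing the bush. Let $\rho:[0,\infty)\to(0,\eta)$ be continuous, strictly increasing, and strictly convex on each $[k,k+1]$. The *$\eta$-thickening* of the bush is

$$T=\bigcup_t\big(E\cap N(x(t),\rho(|t|))\big).$$

**LEMMA 5.1.** (i) *If the bush has no leaves and $E=X$, no non-zero functional has a local minimizer on $T$.*

(ii) *Let the bush be finite with all leaves of norm 3, let $2\le\dim E<\infty$, and let $\eta<1/2$. Let $O$ be an open strictly convex subset of $E$ lying between the balls of $E$ of radii 2 and $5/2$, and put $S=(E\cap N(0,4))\setminus O$. Then $T\cup S$ is compact and pseudoconvex.*

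PROOF. Suppose that $x^*|_E\neq0$ and that $z=x(t)+\rho(|t|)u$, with $u\in E$ and $\|u\|\le1$, is a local minimizer of $x^*$ on $T$. It minimizes $x^*$ on its own ball, so $x^*(u)<0$. Also $t$ is a local minimizer of

$$s\mapsto x^*(x(s))+\rho(|s|)\,x^*(u).$$

This function is strictly concave on every edge, so $t$ is a node. If $t$ has children, $x^*$ does not increase towards one of them, and the function strictly decreases along that edge. Thus $t$ is a leaf. This proves (i).

In (ii), functionals vanishing on $E$ are constant on $T\cup S$. For any other $x^*$, a local minimizer $z$ lies in $S$ by the above, and it cannot be interior to $S$ in $E$.

Nor can $z$ lie on $\partial O$. Otherwise $x^*$ would be constant on a line supporting $O$ at $z$, and this line contains interior points of $S$ arbitrarily near $z$. Hence $\|z\|=4$, and $z$ minimizes $x^*$ on $E\cap N(0,4)$. Lemma 2.1 gives (ii).

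**THEOREM 5.1.** *Every closed bounded pseudoconvex subset of $X$ is connected if and only if $X$ has the Radon–Nikodým property.*

PROOF. "If" part: apply Lemma 2.4 with $x^*=0$ and $c=1$.

"Only if" part: suppose that the property fails. By Huff and Morris [8], there are a non-empty closed bounded convex set and $\delta>0$ such that no slice of the set is covered by finitely many balls of radius $2\delta$. Adding the open unit ball gives a bounded open convex set $U$ with the same property.

For every finite-dimensional subspace $Y$, the open set $\{u\in U\mid\operatorname{dist}(u,Y)>\delta\}$ therefore meets all slices of $U$. Its convex hull is open and dense in $U$, and so equals $U$.

We can thus build a bush in $U$ without leaves, in which the nodes of depth $k+1$ are at distance more than $\delta$ from the span $Y_k$ of all nodes of depth at most $k$. Consider the point with parameter $s$ on an edge of level $k\ge1$. Its distance from $Y_{k-1}$ is at least

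$$\max\{s\delta,\ \delta-s\operatorname{diam}U\}\ge c:=\frac{\delta^2}{\delta+\operatorname{diam}U}.$$

So edges whose levels differ by at least two are at distance at least $c$. The $(c/3)$-thickening in $X$ is then a locally finite union of closed sets, and is closed. By Lemma 5.1(i), the union of two distant translates of it is pseudoconvex. This union is disconnected.

**THEOREM 5.2.** *The following conditions are equivalent.*

(a) *$X$ is superreflexive.*

(b) *For each $r>0$ there is $n$ such that any two points of any closed pseudoconvex subset of $N(0,1)$ are joined by an $r$-chain with at most $n$ steps.*

(c) *For each $r>0$ there is $n$ such that any two vertices of any convex polytope in $N(0,1)$ are joined by an edge path with at most $n$ edges longer than $r$.*

PROOF. By Theorem 4.2, (a) implies (b) and (c).

Suppose that (a) fails. Fix $n\ge1$ and put $m=2^n+1$. By James [9], there are vectors $u_1,\dots,u_m$ and functionals $u_1^*,\dots,u_m^*$, all of norm at most 1, with $u_i^*(u_j)=1/2$ for $i\le j$ and $u_i^*(u_j)=0$ for $i>j$. For a dyadic interval $J=[i,i']\subset\{1,\dots,2^n\}$ put

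$$x_J=\frac1{|J|}\sum_{j\in J}u_j,\qquad \varphi_J=2(u_i^*-u_{i'+1}^*).$$

Then $\|\varphi_J\|\le4$, and $\varphi_J(u_j)$ is 1 for $j\in J$ and 0 for all other $j\le m$.

The points $x_J$ form a bush. Give each bottom node $u_j$ two children of norm 3, on opposite sides of it on the line through $u_j$ with direction $u_m$.

On an edge leaving $x_J$, of level $k$, we have $\varphi_J=1$. On edges of level at most $k-2$ we have $\varphi_J\le1/2$. Such edges are therefore at distance at least $1/8$.

Form $T\cup S$ in the span of the $u_j$ by Lemma 5.1(ii), with $\eta=1/100$. A $(1/10)$-chain from the root gains at most one level per step within $T$. It cannot enter $S$ before reaching level $n$. After scaling by $1/4$, this contradicts (b).

For (c), let $Z$ be a very small polytope which is a neighborhood of 0 in the span of $u_1,\dots,u_{2^n}$. Put

$$\Pi_k=\operatorname{co}\{x_J\mid J\text{ has depth }k\}+(k+1)Z,\qquad \Pi=\operatorname{co}\bigcup_{k=0}^n(\Pi_k+\theta^{n+1-k}u_m).$$

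Each $\Pi_k$ lies in the relative interior of $\Pi_{k+1}$. For small $\theta>0$, a segment from layer $k$ to a layer beyond $k+1$ passes through the relative interior of layer $k+1$. So it is not an edge of $\Pi$.

Vertices in layer $k$ are close to points $x_J$ of depth $k$. The functionals $\varphi_J$ then show that edges between consecutive layers are longer than $1/10$. A path from layer 0 to layer $n$ contains at least $n$ such edges. After scaling, this contradicts (c). Theorem 5.2 is proved.

The next result identifies the exponent. Averaging over a decreasing family of convex sets, which is used in the proof, goes back to Lancien [13]; see also Raja [19].

**THEOREM 5.3.** *Let $q\ge2$. The space $X$ is $q$-convex if and only if there is a constant $C$ with the following property: any two vertices of any exact graph in $X$, whose vertex set has diameter at most $D$, are joined by a path with $\sum\|e\|^q\le CD^q$.*

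PROOF. The "only if" part is Theorem 4.2(ii). For the converse we may assume $\dim X\ge2$.

Consider finite binary trees in $N(0,1)$ in which every inner node is the midpoint of its two children. The *cost* of a tree is the least value of $\sum\|e\|^q$ along a branch from the root to a leaf.

Perturb the leaves slightly, so that all nodes become distinct, and join every two leaves by an edge. The resulting graph is exact, because inner nodes are never strict local minimizers and all nodes lie in the convex hull of the leaves. A path from the root to a leaf contains a whole branch. Hence all costs are at most $2^qC$.

Let $V(x)$ be the supremum of the costs of trees rooted at $x$, with $V=-\infty$ outside $N(0,1)$. Put $c=V(0)$, so that $1\le c<\infty$. By joining and scaling trees we obtain

$$V(x)\ge\min\{V(x+d),V(x-d)\}+\|d\|^q, \tag{5.1}$$

$$V(x)\ge c(1-\|x\|)^q\qquad(\|x\|\le1), \tag{5.2}$$

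$$c\lambda^q+\inf_{\|x\|\le\lambda}V(x)\le c\qquad(0<\lambda<1). \tag{5.3}$$

For (5.3), shrink a tree rooted at 0 by the factor $\lambda$ and attach further trees at its leaves.

Choose $0<\gamma<1/8$ with $1-(1-4\gamma)^q<2^{-q}$, and put $t_0=2^{-q}c$. By (5.3) there is $w\ne0$ with $\|w\|\le1-4\gamma$ and $V(w)<t_0$. Put $v=w/\|w\|$. For $\|x\|\le\gamma/2$ and $t\ge0$ define

$$u_t(x)=\sup\{s\mid V(x+sv)\ge t\}.$$

This is non-increasing in $t$. By (5.2),

$$0\le u_t(x)\le2\quad(t\le t_0),\qquad u_t(x)\ge1-2\gamma\quad(t\le\gamma^q). \tag{5.4}$$

We claim also that

$$u_{t_0}(x)\le1-3\gamma. \tag{5.5}$$

The set $\Omega=\{V\ge t_0\}$ is midpoint convex by (5.1), and it contains $N(0,1/2)$ by (5.2). Suppose that $y=x+sv\in\Omega$ with $s>1-3\gamma$. The number $\theta=\|w\|/s$ is less than $1-\gamma$, so

$$\|w-\theta y\|=\theta\|x\|<(1-\theta)/2.$$

The strict inequality $\|w-\theta y\|<(1-\theta)/2$ persists for a nearby dyadic $\theta$. Then $w\in\theta y+(1-\theta)N(0,1/2)\subset\Omega$, a contradiction. This proves (5.5).

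Let $H$ be the kernel of a norm-one functional which equals 1 at $v$. For $d\in H$ we have $\|d+sv\|\ge\|d\|/2$ for all $s$. Let $x\pm d\in H\cap N(0,\gamma/2)$ and put $\delta=(\|d\|/2)^q$. By (5.1),

$$\tfrac12\big(u_t(x+d)+u_t(x-d)\big)\le u_{t+\delta}(x)\qquad(0\le t\le t_0).$$

Put $U(x)=\int_0^{t_0}u_t(x)\,dt$. Integrating and using (5.4) and (5.5), we get

$$\tfrac12\big(U(x+d)+U(x-d)\big)\le U(x)-\int_0^\delta u_t(x)\,dt+\int_{t_0}^{t_0+\delta}u_t(x)\,dt\le U(x)-\gamma\delta.$$

Thus $\phi(x)=2U(0)-U(x)-U(-x)$ is even and bounded on a ball of $H$, vanishes at 0, and satisfies

$$\tfrac12\big(\phi(x+d)+\phi(x-d)\big)\ge\phi(x)+\kappa\|d\|^q$$

for some $\kappa>0$. Being bounded and midpoint convex, it is convex and Lipschitz on a smaller ball. Also $\phi(x)\ge\kappa\|x\|^q$.

For small $b>0$, the set $\{\phi\le b\}$ is therefore the unit ball of an equivalent norm on $H$. If it contains $x\pm d$, then $\phi(x)\le b-\kappa\|d\|^q$. By the Lipschitz bound it contains a ball about $x$ of radius proportional to $\|d\|^q$. So $H$ is $q$-convex, and hence so is $X$, which is isomorphic to $H\oplus R$. Theorem 5.3 is proved.

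**EXAMPLE 1.** The factor $(D/r)^q$ is needed for chains in pseudoconvex sets. In $\ell^q$ take the bush with nodes $a\sum_{i\le k}\pm e_i$, $0\le k\le n$, where $a=3n^{-1/q}$. Edges whose levels differ by at least two are at distance at least $a$. Apply Lemma 5.1(ii) with $\eta=a/8$. For large $n$, an $(a/2)$-chain from 0 to $S$ has at least a constant times $a^{-q}$ steps.

The logarithmic factor in Theorem 3.2 has been shown necessary for problems with infinite margin. We do not claim that it is necessary for linear programs on pseudoconvex sets.

**EXAMPLE 2.** The method of Section 3 may increase $f$, and this cannot be avoided. In $\ell^2$, with basis $e_0,e_1,\dots$, let $f(x)=\langle e_0,x\rangle$. Let $A$ consist of the shell $\{3\le\|x\|\le6\}$ and the segments

$$p_i(s)=se_i+(1-s)e_{i+1}+2^{-i-1}(1+s)e_0,\qquad 0\le s\le4,\quad i\ge1.$$

Segments whose indices differ by at least two are at distance at least 1, so $A$ is closed. We have $p_i(0)=p_{i+1}(1)$, and $p_i(4)$ lies in the shell. Thus every point of $A$ with norm less than 6 is interior to a segment contained in $A$. Strict local minimizers of linear functionals therefore lie on the outer sphere and are global. So the margin is infinite.

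Consider a $(1/4)$-chain starting at $p_1(1)$ along which $f$ does not increase. Suppose that it has reached $p_i(s)$ with $s\le5/4$. This point has norm less than 2, so the next point is not in the shell. There are three possibilities:

- it is $p_i(s')$ with $s'\le s$;
- it is $p_{i+1}(s')$ with $|1-s'|\le1/4$;
- it is $p_{i-1}(s')$ with $s'\le1/4$.

By induction the chain stays on the segments, where $f>0$, whereas $f_*=-6$. No descent method with steps of length at most $1/4$ approaches the minimum from this starting point, while the method of Theorem 3.2 converges geometrically.

## References

[1] T. F. BANCHOFF, *The two-piece property and tight $n$-manifolds-with-boundary in $E^n$*, Trans. Amer. Math. Soc., 161 (1971), 259–267.

[2] Y. CARMON, J. C. DUCHI, O. HINDER and A. SIDFORD, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020), 71–120.

[3] Y. CARMON, A. JAMBULAPATI, Q. JIANG, Y. JIN, Y. T. LEE, A. SIDFORD and K. TIAN, *Acceleration with a ball optimization oracle*, NeurIPS, 2020.

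[4] S. S. DU, C. JIN, J. D. LEE, M. I. JORDAN, B. PÓCZOS and A. SINGH, *Gradient descent can take exponential time to escape saddle points*, NeurIPS, 2017.

[5] R. GE, F. HUANG, C. JIN and Y. YUAN, *Escaping from saddle points: online stochastic gradient for tensor decomposition*, COLT, 2015.

[6] K. GRUNTKOWSKA, H. LI, A. RANE and P. RICHTÁRIK, *The ball-proximal (="broximal") point method: a new algorithm, convergence theory, and applications*, preprint, 2025.

[7] O. HINDER, A. SIDFORD and N. S. SOHONI, *Near-optimal methods for minimizing star-convex functions and beyond*, arXiv:1906.11985.

[8] R. E. HUFF and P. D. MORRIS, *Geometric characterizations of the Radon–Nikodým property in Banach spaces*, Studia Math., 56 (1976), 157–164.

[9] R. C. JAMES, *Super-reflexive Banach spaces*, Canad. J. Math., 24 (1972), 896–904.

[10] C. JOSZ, Y. OUYANG, R. Y. ZHANG, J. LAVAEI and S. SOJOUDI, *A theory on the absence of spurious solutions for nonconvex and nonsmooth optimization*, arXiv:1805.08204.

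[11] M. JOURNÉE, Yu. NESTEROV, P. RICHTÁRIK and R. SEPULCHRE, *Generalized power method for sparse principal component analysis*, J. Mach. Learn. Res., 11 (2010), 517–553.

[12] G. KORNOWSKI, S. PADMANABHAN and O. SHAMIR, *On the hardness of meaningful local guarantees in nonsmooth nonconvex optimization*, arXiv:2409.10323.

[13] G. LANCIEN, *On uniformly convex and uniformly Kadec–Klee renormings*, Serdica Math. J., 21 (1995), 1–18.

[14] D. NADDEF, *The Hirsch conjecture is true for (0,1)-polytopes*, Math. Program., 45 (1989), 109–110.

[15] A. S. NEMIROVSKI and D. B. YUDIN, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[16] J. B. ORLIN, A. P. PUNNEN and A. S. SCHULZ, *Approximate local search in combinatorial optimization*, SIAM J. Comput., 33 (2004), 1201–1214.

[17] G. PISIER, *Martingales with values in uniformly convex spaces*, Israel J. Math., 20 (1975), 326–350.

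[18] B. T. POLYAK, *Gradient methods for the minimisation of functionals*, USSR Comput. Math. Math. Phys., 3 (1963), 864–878.

[19] M. RAJA, *Finite slicing in superreflexive Banach spaces*, J. Funct. Anal., 268 (2015), 2672–2694.

[20] C. STEGALL, *Optimization of functions on certain subsets of Banach spaces*, Math. Ann., 236 (1978), 171–176.

[21] S. TAGAWA, *On a class of nonlinear programming in a Banach space*, Bull. Math. Statist., 16 (1974), 95–114.

[22] H.-K. XU, *Inequalities in Banach spaces with applications*, Nonlinear Anal., 16 (1991), 1127–1138.
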